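# Look-Ahead Bias in Traffic Prediction by Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether kernelized matrix completion can appear to predict sensor states that are unpredictable. The method fills in a whole block of future states at once, and its later test inputs contain its earlier test labels. We measure the effect by how far the reported root-mean-square error falls below the best error attainable in real time. We obtain three results. First, we bound this gain for every data process and bounded kernel, without stationarity or mixing assumptions. Second, we show that the leak can be total. On independent sensors driven by fair coins, with the radial-periodic kernel proposed for the method, rank-constrained completion has test error tending to zero. The two results locate a sharp exponent, $\mu=T^{-1/2}$, for the ridge penalty that prevents this when a fixed fraction of the $T$ samples is used for testing. Third, for nuclear-norm completion with horizon $H$ and $\mu\le\sqrt H/2$, we determine the worst-case gain with its leading constant. It is asymptotically $\min\{1,((\sqrt H-\mu)\sqrt{T_{\rm tr}}/T_{\rm te})^{1/2}\}$, and so grows with the amount of training data.

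**Keywords:** Traffic prediction, matrix completion, transductive learning, data leakage, nuclear norm, kernel methods.

## 1 Introduction

A signal controller can act only on detector states that have already been recorded. The predictors that serve it, however, are usually compared on archived data, where the entire record is available. Such a comparison is informative only if a predictor gains little from observations made after the time of its forecast.

Li, Yang and Jabari [1] predict second-by-second detector states by transductive matrix completion, a technique of Goldberg et al. [2]. They stack labels above kernel features, hide the test labels, and fit a ridge-penalized low-rank factorization to all the other entries. The label at time $t$ is the sensor state at time $t+H$, which is also part of the input at time $t+H$. In their small example [1, Sec. 5.2], three of the five hidden labels appear among the test inputs. It is not obvious that this matters. The method sees the inputs only through their Gram matrix, and it is never told which input coordinate equals which label. We ask how much of the future it can nevertheless recover.

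Earlier work on such questions falls into two groups. The first concerns leakage, a recognized hazard in data mining [3] and forecast evaluation [4]. Experiments show large spurious gains from decomposing a series before splitting it [5] and from adapting to labels too early [6]. By contrast, a large study of tabular data found a negligible effect from fitting principal components on pooled inputs [7]. Fonseca [8] gives a procedure for certifying that a pipeline never reads the future. The closest theoretical study we know is by Moscovich and Rosset [9], who calculate the bias caused by several unsupervised preprocessing steps. Their samples are independent, so one test input says nothing about the noise in another test label.

The second group concerns guarantees for matrix completion. The generalization bounds of [10, 11] assume randomly sampled entries or a random split. Hankel completion [12] hides every copy of a future value and so avoids the issue. To our knowledge, no existing result compares the error reported by transductive completion with the error attainable in real time.

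Our contributions are the following three. First, we bound the gain from look-ahead at every stationary point of the objective of [1]. We give stronger bounds when the rank is unconstrained, based on an inequality that couples training and test directions. Second, we show that with the kernel of [1], a suitable rank and a small penalty, the method forecasts fair coins almost perfectly. The other sensors in this example are independent of the target. Third, we prove that the bounds for unconstrained rank are sharp, in one case including the constant.

Sec. 2 formulates the problem and Sec. 3 proves the upper bounds. Sec. 4 establishes total leakage under a rank constraint. Sec. 5 constructs the extremal examples, and Sec. 6 concludes.

## 2 Look-Ahead in Matrix Completion: Problem Formulation

### 2.1 Notation and Preliminaries

Write $m=T_{\rm tr}$, $N=T_{\rm te}$ and $T=m+N$. Times $1,\dots,m$ are used for training and the rest for testing. The Euclidean, operator, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

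Let the filtration $(\mathcal F_t)$ describe what is known at time $t$. A process of features $\phi_t\in\mathbb R^h$ and labels $y_t\in[-1,1]^q$ is *admissible* if $|\phi_t|\le1$, $\phi_t$ is $\mathcal F_t$-measurable, and $y_t$ is $\mathcal F_{t+H}$-measurable.

In [1], the sensor states $x(t)$ are binary and $y_t$ consists of some or all coordinates of $x(t+H)$. The features have inner products

$$K_{st}=\exp\Big(-\gamma\sum_{l=0}^{L-1}|x(s-l)-x(t-l)|^2-\gamma_{\rm p}\,d_P(s,t)^2\Big),\tag{1}$$

where $d_P$ is the cyclic distance modulo $P$. Whenever this kernel is positive semidefinite, it defines an admissible process.

Collect the features in $\Phi=[\Phi_{\rm tr}\ \Phi_{\rm te}]$ and the labels in $[Y_{\rm tr}\ Y_{\rm te}]$. The *innovation* is $\xi_t=y_t-\mathbb E[y_t\mid\mathcal F_t]$, and $\Xi$ is the $q\times N$ matrix of test innovations. For a forecast $\widehat Y$ of $Y_{\rm te}$, define

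$$\sigma^2=\frac{\mathbb E\|\Xi\|_F^2}{qN},\qquad \mathrm{MSE}=\frac{\|\widehat Y-Y_{\rm te}\|_F^2}{qN},\qquad G=\sigma-\sqrt{\mathbb E\,\mathrm{MSE}}.$$

A forecast is *causal* if its column at time $t$ is $\mathcal F_t$-measurable. Every causal forecast has $G\le0$, even one that knows the law of the process. We call $G$ the *look-ahead gain*.

Always $G\le\sigma\le1$, so in proving upper bounds we may assume $\sigma>0$. We have $\mathbb E\langle Y_{\rm te},\Xi\rangle=qN\sigma^2$. Applying Cauchy–Schwarz to $\mathbb E\langle Y_{\rm te}-\widehat Y,\Xi\rangle$ therefore gives, for square-integrable forecasts,

$$G\le\frac{\mathbb E\langle\widehat Y,\Xi\rangle}{qN\sigma}.\tag{2}$$

The numerator is a covariance penalty in the sense of Efron [13].

**Lemma 1.** *Let $w_t$ be bounded, $\mathcal F_{t+H}$-measurable random vectors with $\mathbb E[w_t\mid\mathcal F_t]=0$. Then $\mathbb E|\sum_tw_t|^2\le H\sum_t\mathbb E|w_t|^2$. In particular,*

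$$\mathbb E\|\Phi_{\rm te}\Xi^\top\|_F^2\le HqN\sigma^2.\tag{3}$$

*Proof.* Terms in the same residue class modulo $H$ are orthogonal in $L^2$. Apply Cauchy–Schwarz to the $H$ class sums. For (3), take $w_t=\phi_t\xi_t^\top$. ∎

### 2.2 Nash Points and Nuclear-Norm Solutions

Let $Z$ be the matrix with the labels above the features, and let $\mathsf P_\Omega$ set the test-label block to zero. For $\mu>0$ and factors with $r$ columns, the objective of [1] is

$$F(U,V)=\|\mathsf P_\Omega(UV^\top-Z)\|_F^2+\mu\big(\|U\|_F^2+\|V\|_F^2\big),\qquad U=\begin{bmatrix}U_y\\U_\phi\end{bmatrix},\quad V=\begin{bmatrix}V_{\rm tr}\\V_{\rm te}\end{bmatrix}.$$

The forecast is $\widehat Y=U_yV_{\rm te}^\top$.

A *Nash point* minimizes $F$ in each of the four blocks separately. These are the points sought by the block coordinate descent of [1]. We allow any measurable choice among them. Put

$$W=\mu^{-1}\mathsf P_\Omega(Z-UV^\top)=\begin{bmatrix}W_1&0\\W_2&W_3\end{bmatrix}.$$

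At a Nash point the gradient vanishes, so

$$U=WV,\qquad V=W^\top U,\qquad U^\top U=U^\top WV=V^\top V.\tag{4}$$

Two of the block equations are the ridge formulas

$$U_y=Y_{\rm tr}V_{\rm tr}(V_{\rm tr}^\top V_{\rm tr}+\mu I)^{-1},\qquad V_{\rm te}=\Phi_{\rm te}^\top U_\phi(U_\phi^\top U_\phi+\mu I)^{-1}.\tag{5}$$

The first implies

$$\|U_yV_{\rm tr}^\top\|_F\le\|Y_{\rm tr}\|_F\le\sqrt{qm}.\tag{6}$$

A *nuclear-norm solution* is a global minimizer of $F$ with $r\ge T$. For any matrix $X$ of rank at most $r$, the minimum of $\|U\|_F^2+\|V\|_F^2$ subject to $UV^\top=X$ is $2\|X\|_*$ [14]. A nuclear-norm solution therefore gives a minimizer of

$$\|\mathsf P_\Omega(X-Z)\|_F^2+2\mu\|X\|_*.\tag{7}$$

By the subgradient condition, $X$ minimizes (7) if and only if $W=\mu^{-1}\mathsf P_\Omega(Z-X)$ satisfies

$$\|W\|\le1,\qquad\langle W,X\rangle=\|X\|_*.\tag{8}$$

## 3 Upper Bounds on the Look-Ahead Gain

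### 3.1 Arbitrary Rank

By (3), a linear predictor of small norm cannot correlate much with the innovations, even if it is chosen in hindsight. This is the usual argument for sequential Rademacher complexity [15]. The balance relation in (4) supplies the norm bound that it needs.

**Theorem 3.1 (Gain at a Nash Point).** *For every admissible process and every Nash point, with $r$ allowed to depend on the data,*

$$G\le\sigma-\sqrt{\mathbb E\min\{1,\mathrm{MSE}\}}\le\left(\frac{H\sqrt T}{2\mu N}\right)^{1/2}.$$

*Proof.* Since $a/(a^2+\mu)\le1/(2\sqrt\mu)$ for $a\ge0$, (5) gives

$$\langle\widehat Y,\Xi\rangle\le\|U_y\|_F\|V_{\rm te}^\top\Xi^\top\|_F\le\frac{\|U_y\|_F\,\|\Phi_{\rm te}\Xi^\top\|_F}{2\sqrt\mu}.$$

By (4), $(U_yU_y^\top)^2\preceq U_yU^\top UU_y^\top=U_yV^\top VU_y^\top$. Hence

$$\|U_y\|_F^2\le\sqrt q\,\|U_yU_y^\top\|_F\le\sqrt q\,\|U_yV^\top\|_F.$$

On the event $\mathrm{MSE}\le1$ we have $\|\widehat Y\|_F\le2\sqrt{qN}$. With (6), this gives $\|U_y\|_F^2\le2q\sqrt T$ on that event.

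Let $\widehat Y'$ equal $\widehat Y$ on the event and zero elsewhere. Its mean squared error is at most $\min\{1,\mathrm{MSE}\}$. By (3),

$$\mathbb E\langle\widehat Y',\Xi\rangle\le\frac{(2q\sqrt T)^{1/2}(HqN)^{1/2}\sigma}{2\sqrt\mu}.$$

Apply (2) to $\widehat Y'$. ∎

### 3.2 Unconstrained Rank

For nuclear-norm solutions there is a bound that stays finite as $\mu\to0$. Define

$$\psi=\max_{0\le\theta\le1}(\theta\sqrt H-\mu\theta^2)=\begin{cases}\sqrt H-\mu,&\mu\le\sqrt H/2,\\ H/(4\mu),&\mu>\sqrt H/2.\end{cases}$$

**Theorem 3.2 (Gain of Nuclear-Norm Completion).** *For every admissible process and every nuclear-norm solution,*

$$G\le\big(\psi\sqrt m/N\big)^{1/2}\le(Hm)^{1/4}/\sqrt N.$$

*Proof.* Because of the zero block in $W$, (4) gives $U_y=W_1V_{\rm tr}$ and $V_{\rm te}=W_3^\top U_\phi$. By (8), $\|W_1\|_F\le\sqrt q$. Thus (6) yields

$$\|U_y\|_F^2=\langle W_1,U_yV_{\rm tr}^\top\rangle\le q\sqrt m.$$

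Since $U_\phi V_{\rm te}^\top=\Phi_{\rm te}-\mu W_3$ and $\|W_3\|\le1$,

$$\|V_{\rm te}^\top\Xi^\top\|_F^2=\langle W_3\Xi^\top,\Phi_{\rm te}\Xi^\top\rangle-\mu\|W_3\Xi^\top\|_F^2\le\omega,$$

where

$$\omega=\max_{0\le w\le\|\Xi\|_F}\big(w\|\Phi_{\rm te}\Xi^\top\|_F-\mu w^2\big).$$

The maximizing $w$ has $\mathbb Ew^2=\theta^2qN\sigma^2$ for some $\theta\in[0,1]$. Cauchy–Schwarz and (3) give $\mathbb E\omega\le qN\sigma^2\psi$. Consequently,

$$\mathbb E\langle\widehat Y,\Xi\rangle^2\le q\sqrt m\;\mathbb E\omega\le q^2N\sigma^2\psi\sqrt m,\tag{9}$$

and (2) finishes the proof. ∎

The pathwise bound $\langle\widehat Y,\Xi\rangle^2\le q\sqrt m\,\omega$ does not involve the training features. The ensemble of [1] rescales those features and combines the resulting forecasts. Theorem 3.2 therefore also covers every convex combination of nuclear-norm forecasts obtained in this way, with $m$ the total number of training columns.

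### 3.3 The Effect of Noise in the Training Labels

We next show that the factor $m^{1/4}$ can arise only if the training labels are nearly predictable. In this subsection $q=1$. Let $z\in\mathbb R^T$ list the training labels followed by the forecasts.

**Lemma 2 (Training–Test Coupling).** *Consider a nuclear-norm solution with $\mu\le\sqrt m/2$. If $e\in\mathbb R^T$ is supported on training times and $f\in\mathbb R^T$ on test times, then*

$$|\langle z,e\rangle\langle z,f\rangle|\le\sqrt m\,\big(2|\Phi e|\,|f|+|e|\,|\Phi f|\big).$$

*Proof.* We may take $|e|=|f|=1$. The matrix $\widetilde Z=UV^\top+\mu W$ has first row $z^\top$ and remaining rows $\Phi$. By (4), the matrix

$$\Sigma=W^\top\widetilde Z=VV^\top+\mu W^\top W$$

is symmetric.

Let $u^\top$ and $w^\top$ be the first rows of $U$ and $W$. Then $u=V^\top w$ and $z=Vu+\mu w$. The vector $w$ has norm at most one and is supported on training times, so

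$$|u|^2=\langle w,z\rangle-\mu|w|^2\le\sqrt m\,|w|-\mu|w|^2\le\sqrt m-\mu.$$

For any unit vector $v$, Cauchy–Schwarz now gives

$$\langle z,v\rangle^2\le(|u|^2+\mu)\big(|V^\top v|^2+\mu\langle w,v\rangle^2\big)\le\sqrt m\;v^\top\Sigma v\le\sqrt m\,\big(\langle w,v\rangle\langle z,v\rangle+|\Phi v|\big).\tag{10}$$

Symmetry of $\Sigma$ means $\langle We,\widetilde Zf\rangle=\langle Wf,\widetilde Ze\rangle$. Separating the first row and using $\langle w,f\rangle=0$, we get

$$|\langle w,e\rangle\langle z,f\rangle|\le|\Phi e|+|\Phi f|.\tag{11}$$

Put $\alpha=|\langle z,e\rangle|$ and $\beta=|\langle z,f\rangle|$. If $\alpha\le\beta$, then (10) with $v=f$ gives $\alpha\beta\le\sqrt m\,|\Phi f|$. If $\alpha>\beta$, multiply (10) with $v=e$ by $\beta$ and use (11):

$$\alpha^2\beta\le\sqrt m\,\big(\alpha|\Phi e|+\alpha|\Phi f|+\beta|\Phi e|\big).$$

Dividing by $\alpha$ proves the lemma. ∎

**Theorem 3.3 (Gain with Noisy Training Labels).** *Let $q=1$, $H\le m$ and $\mu\le\sqrt m/2$. Suppose that, for some $s>0$, the admissible process satisfies*

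$$\sum_{t\le m}\operatorname{Var}(y_t\mid\mathcal F_t)\ge ms^2\quad\text{almost surely}.\tag{12}$$

*Then every nuclear-norm solution has $G\le(4/s)\sqrt{H/N}$.*

*Proof.* Let $v_t=\operatorname{Var}(y_t\mid\mathcal F_t)=\mathbb E[y_t\xi_t\mid\mathcal F_t]$. Stopping when the running sum reaches $ms^2$ gives $\mathcal F_t$-measurable weights $c_t\in[0,1]$ with $\sum_{t\le m}c_tv_t=ms^2$.

Take $e=(c_t\xi_t)_{t\le m}$ and $f=(\xi_t)_{t>m}$, padded with zeros, and put

$$\Delta=\langle z,e\rangle-ms^2=\sum_{t\le m}c_t(y_t\xi_t-v_t).$$

We have $\mathbb E|e|^2\le ms^2$. By Lemma 1, both $\mathbb E|\Phi e|^2$ and $\mathbb E\Delta^2$ are at most $Hms^2$. Lemma 2 gives

$$ms^2|\langle z,f\rangle|\le\sqrt m\,\big(2|\Phi e||f|+|e||\Phi f|\big)+|\Delta|\,|\langle z,f\rangle|.$$

By Cauchy–Schwarz, (3) and (9), the right side has expectation at most

$$3ms\sigma\sqrt{HN}+s\sigma\sqrt N\,(Hm)^{3/4}\le4ms\sigma\sqrt{HN}.$$

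Now use (2). ∎

## 4 Total Leakage Under a Rank Constraint

Noise in the training labels gives no such protection when the rank is constrained.

### 4.1 A Network of Independent Sensors

Fix $H\ge1$, $\rho\in(0,1)$ and $\gamma_{\rm p}\ge1$. Divide time into $M$ cycles of $k=H+1$ seconds, so that $T=kM$, and train on the first $\lfloor\rho M\rfloor$ cycles. Each sensor repeatedly draws a fair bit and holds it for $k$ seconds. The target sensor makes its draw one second before the $n$ background sensors.

Formally, let $a_0,\dots,a_M$ and $b_j(i)$, for $j\le n$ and $i\le M$, be independent uniform signs. During cycle $i$, background sensor $j$ has state $(1+b_j(i))/2$. The target has state $(1+a_{i-1})/2$ for the first $k-1$ seconds and $(1+a_i)/2$ for the last. We use the filtration generated by the sensors. As in [1, Sec. 5.2], all sensors are inputs and only the target is predicted.

Throughout cycle $i$ the label is $(1+a_i)/2$. It is independent of all past and present observations at every second but the last. Thus

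$$\sigma^2=\frac H{4(H+1)},$$

and no causal binary forecast has expected accuracy above $\frac12+\frac1{2(H+1)}$.

We use kernel (1) with $L=1$ and $P=k$, and set

$$\delta=\frac1{\log M},\quad\varepsilon=\delta^2,\quad\gamma=\log\frac{1+\varepsilon}{1-\varepsilon},\quad n=\left\lfloor\frac{\log(\delta M)}{\log(1+\varepsilon)}\right\rfloor,\quad r=n+k+2.$$

Both $n$ and $r$ are of order $\log^3T$. In this section, $C$ and the implied constants depend only on $H,\rho,\gamma_{\rm p}$. *With high probability* means with probability tending to one as $M\to\infty$.

The background sensors make the seconds within a cycle look alike. Apart from $k$ periodic modes, the leading eigenvectors of $K$ are therefore nearly constant on cycles. They carry the target's last state in a cycle back to the earlier seconds, as we now prove.

### 4.2 The Spectrum of the Kernel Matrix

Define unit vectors in $\mathbb R^M$ by

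$$e_0=\frac{\mathbf 1}{\sqrt M},\qquad e_j=\frac{b_j}{\sqrt M}\ \ (1\le j\le n),\qquad e_{n+1}=\frac{(a_{i-1})_{i\le M}}{\sqrt M},\qquad e_{n+2}=\frac{(a_i)_{i\le M}}{\sqrt M},$$

and let $\mathcal E$ be their span. Inner products of distinct vectors have mean zero and variance at most $1/M$, also after restriction to the training cycles.

Since $n^2/M\to0$, Markov's inequality for the squared Frobenius norm shows that, with high probability, their Gram matrix is within $1/2$ of $I$ and the restricted Gram matrix is within $\rho/2$ of $\rho I$. We work on this event. It implies

$$\sum_{j=0}^{n+2}\langle e_j,w\rangle^2\ge\tfrac12|w|^2\quad(w\in\mathcal E),\qquad|v_{\rm tr}|^2\ge\tfrac\rho3|v|^2\quad(v\in\mathcal E\otimes\mathbb R^k).\tag{13}$$

Put $c=(1+\varepsilon)^{-n}$ and $\Lambda=cM\in[1/\delta,2/\delta]$. The background sensors contribute to (1) the factor

$$B_{ii'}=c\prod_{j=1}^n\big(1+\varepsilon\,b_j(i)b_j(i')\big).$$

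The next lemma uses the idea, familiar from random kernel matrices [16, 17], that the high-degree part of a kernel acts as a multiple of the identity.

**Lemma 3.** *With high probability,*

$$\Big\|B-I-\Lambda e_0e_0^\top-\Lambda\varepsilon\sum_{j=1}^ne_je_j^\top\Big\|\le C\delta^2.$$

*Proof.* Expand

$$B_{ii'}=c\sum_{\mathcal J\subseteq\{1,\dots,n\}}\varepsilon^{|\mathcal J|}\chi_{\mathcal J}(i)\chi_{\mathcal J}(i'),\qquad\chi_{\mathcal J}(i)=\prod_{j\in\mathcal J}b_j(i).$$

Degrees zero and one give the two low-rank terms in the statement. Since $n\varepsilon\le2/\delta$, the degrees up to six contribute $\tau=O(\delta^{-7}/M)$ to each diagonal entry.

Degrees two through six give a matrix $\Psi\Psi^\top$, where $\Psi$ has independent rows of squared norm at most $\tau$. By orthogonality of the characters, $\mathbb E\Psi^\top\Psi$ is diagonal with entries at most $\Lambda\varepsilon^2$. Moreover,

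$$\mathbb E\|\Psi^\top\Psi-\mathbb E\Psi^\top\Psi\|_F^2\le M\tau^2=o(\delta^4).$$

This part therefore has norm $O(\delta^2)$ with high probability.

The degrees above six give diagonal entries $1-\tau$. Again by orthogonality, their off-diagonal part has expected squared Frobenius norm at most

$$\Lambda^2\sum_{d\ge7}(n\varepsilon^2)^d=O(\delta^5).$$

Markov's inequality completes the proof. ∎

We use the following form of the Davis–Kahan theorem [18] and Weyl's inequality. Suppose a symmetric matrix has a gap $g>0$ after its $j$th largest eigenvalue. A symmetric perturbation of norm $\zeta\le g/4$ leaves a gap of at least $g/2$, and moves the projector onto the leading $j$ eigenvectors by at most $2\zeta/g$ in operator norm.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. Let $\Pi$ and $\Pi'$ project onto its leading $r$ and $k$ eigenvectors, respectively. Put $f=\mathbf 1/\sqrt k\in\mathbb R^k$, and let $\Pi_{\mathcal R}$ project onto the $r$-dimensional space

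$$\mathcal R=e_0\otimes\mathbb R^k+\mathcal E\otimes f.$$

The full label vector $y\in\mathbb R^T$, including its hidden entries, belongs to $\mathcal R$.

**Lemma 4 (Leading Eigenspace).** *With high probability,*

$$\lambda_1\le C/\delta,\qquad\lambda_{k+1}\le C,\qquad\lambda_r-\lambda_{r+1}\ge\delta/C,$$

$$\|\Pi-\Pi_{\mathcal R}\|\le C\delta,\qquad\|\Pi'-e_0e_0^\top\otimes I\|\le C\delta.$$

*Proof.* Let $\Gamma$ be the $k\times k$ circulant matrix with entries $\exp(-\gamma_{\rm p}d_k^2)$. Its off-diagonal row sums are at most $2\sum_{j\ge1}e^{-j^2}<1$, so it is positive definite. Its entries are positive, so its eigenvalues satisfy $g_1>g_2\ge\dots\ge g_k>0$, with leading eigenvector $f$.

Let $D$ be the diagonal matrix of the target's current signs. Then

$$(1+\varepsilon)K=B\otimes\Gamma+\varepsilon D(B\otimes\Gamma)D.$$

By Lemma 3, this is within $C\delta^2$ of $K_1=K_0+\Lambda\varepsilon S$, where

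$$K_0=(I+\Lambda e_0e_0^\top)\otimes\Gamma,\qquad S=\sum_{j=1}^ne_je_j^\top\otimes\Gamma+D(e_0e_0^\top\otimes\Gamma)D.$$

Here $S\succeq0$, $\|S\|\le C$ and $\delta\le\Lambda\varepsilon\le2\delta$. In particular, $(1+\varepsilon)K$ is within $C$ of $\Lambda e_0e_0^\top\otimes\Gamma$. This proves the claims about $\lambda_1$, $\lambda_{k+1}$ and $\Pi'$.

Let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$. The vector $D(e_0\otimes u_l)$ equals $e_{n+1}\otimes u_l$ for $l<k$ and $e_{n+2}\otimes u_k$ for $l=k$. Hence the range of $S$ lies in $\mathcal E\otimes\mathbb R^k$. For $w\in\mathcal E$ orthogonal to $e_0$, (13) gives

$$(w\otimes f)^\top S(w\otimes f)\ge\frac{g_k}k\sum_{j=1}^{n+2}\langle e_j,w\rangle^2\ge\frac{g_k}{2k}|w|^2.\tag{14}$$

The space $\mathcal E\otimes\mathbb R^k$ is invariant under $K_1$. On its orthogonal complement, $K_1$ acts as $I\otimes\Gamma$ and has eigenvalues at most $g_1$.

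Within $\mathcal E\otimes\mathbb R^k$, the leading $r$ eigenvectors of $K_0$ span $\mathcal R$ for large $M$, with gap $g_1-g_2$. Thus the projector onto the leading $r$ eigenvectors of $K_1$ in this space is within $C\delta$ of $\Pi_{\mathcal R}$. The remaining eigenvalues in this space are at most $g_2+C\delta<g_1$.

Finally, write $v\in\mathcal R$ as $v'+w\otimes f$, with $v'\in e_0\otimes\mathbb R^k$ and $w\perp e_0$. For large $M$ we have $(1+\Lambda)g_k\ge g_1+1$. Using (14) and $|A+A'|^2\ge\frac12|A|^2-|A'|^2$,

$$v^\top(K_1-g_1I)v\ge|v'|^2+\delta\Big(\frac{g_k}{4k}|w|^2-C|v'|^2\Big)\ge\frac\delta C|v|^2.$$

Therefore $\lambda_r(K_1)\ge g_1+\delta/C$ and $\lambda_{r+1}(K_1)\le g_1$. Applying Davis–Kahan to the remaining perturbation, of norm $C\delta^2$, proves the other two claims. ∎

### 4.3 Recovery of the Hidden Labels

**Theorem 4.1 (Forecasting Fair Coins).** *For the network and kernel of Sec. 4.1, the following holds with high probability. For every $0<\mu\le\delta^2/\sqrt T$, every pair $(U,V)$ with $F(U,V)\le\min F+\delta^2$ has*

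$$\mathrm{MSE}\le C/\log M.$$

*In particular, thresholding its forecast at $1/2$ gives accuracy at least $1-4C/\log M$.*

*Proof.* We first bound $\min F$. Let $y'=(I-\Pi')y$. Since $|\langle e_0,e_{n+2}\rangle|\le1/2$ and $y\in\mathcal R$, Lemma 4 gives

$$|y'|\ge\sqrt T/C,\qquad|(I-\Pi)y'|=|(I-\Pi)y|\le C\delta\sqrt T.$$

Put $v=\Pi y'/|\Pi y'|$. This vector is orthogonal to the range of $\Pi'$, and its angle $\vartheta$ with $y'$ satisfies $\sin\vartheta\le C\delta$. The matrix

$$Q=\Pi-vv^\top+y'y'^\top/|y'|^2$$

is an orthogonal projector of rank $r$. Its range contains $y'$ and the range of $\Pi'$, hence also $y$. Because $K\succeq0$ commutes with $\Pi$,

$$\operatorname{tr}K(\Pi-Q)\le\sin^2\!\vartheta\;v^\top Kv\le C\delta^2\lambda_{k+1}\le C\delta^2.$$

The matrix with first row $y^\top$ and remaining rows $\Phi Q$ has rank at most $r$. Its nuclear norm is at most $\sqrt T+r\sqrt{\lambda_1}\le2\sqrt T$. Factoring it optimally gives

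$$\min F\le\operatorname{tr}K(I-Q)+4\mu\sqrt T\le\operatorname{tr}K(I-\Pi)+C\delta^2.\tag{15}$$

Now take $(U,V)$ as in the statement, and let $z=VU_y^\top$ be its fitted label vector. Choose a rank-$r$ orthogonal projector $Q'$ whose range contains the columns of $V$. Then

$$F(U,V)\ge|z_{\rm tr}-y_{\rm tr}|^2+\operatorname{tr}K(I-Q').$$

In an eigenbasis of $K$, the diagonal entries of $Q'$ lie in $[0,1]$ and sum to $r$. It follows that

$$\operatorname{tr}K(\Pi-Q')\ge(\lambda_r-\lambda_{r+1})\,\|(I-\Pi)Q'\|_F^2.$$

Comparison with (15) yields $|z_{\rm tr}-y_{\rm tr}|\le C\delta$ and $\|(I-\Pi)Q'\|\le C\sqrt\delta$.

Put $d=z-y$. Since $Q'z=z$ and $y\in\mathcal R$, Lemma 4 implies

$$|(I-\Pi_{\mathcal R})d|\le C\sqrt\delta\,|z|\le C\sqrt\delta\,\big(|d|+\sqrt T\big).$$

By (13),

$$|\Pi_{\mathcal R}d|\le C|(\Pi_{\mathcal R}d)_{\rm tr}|\le C\big(|d_{\rm tr}|+|(I-\Pi_{\mathcal R})d|\big).$$

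For large $M$ these inequalities give $|d|^2\le C\delta T$. Since $N\ge(1-\rho)T$, the error bound follows. Each thresholding mistake contributes at least $1/4$ to $|d|^2$. ∎

**Corollary 1.** *In this network, let $\mu=T^{-\nu}$ with $\nu\ge0$ fixed.*

1. *If $\nu>1/2$, the global minimizers at rank $r=n+k+2$ satisfy $\mathbb E\min\{1,\mathrm{MSE}\}\to0$.*
2. *If $\nu<1/2$, all Nash points at all ranks satisfy $\liminf\mathbb E\min\{1,\mathrm{MSE}\}\ge\sigma^2$.*
3. *For every such $\nu$, nuclear-norm solutions satisfy $G\le C/\sqrt T$.*

*Proof.* Apply Theorems 4.1, 3.1 and 3.3, the last with $s=\sigma$. ∎

## 5 Extremal Examples for Nuclear-Norm Completion

### 5.1 Small Illustrative Example

Take $H=m=1$, $N=2$ and $\mu=0.01$. Let $y_1=1$, and let $y_2$ be a fair sign revealed at time 3. Set $\phi_1=(0.2,0.2)$ and $\phi_2=(0.6,-0.6)$. Set $\phi_3=(-0.6,0.8)$ if $y_2=1$, and $\phi_3=(0.8,-0.6)$ otherwise.

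When $y_2=1$, filling both hidden entries with $0.2$ gives

$$A=\begin{bmatrix}1&0.2&0.2\\0.2&0.6&-0.6\\0.2&-0.6&0.8\end{bmatrix}\succ\mu I.$$

So $X=A-\mu I$ and $W=I$ satisfy (8). The case $y_2=-1$ reduces to this one by exchanging the feature rows and negating the second column. The forecast of $y_2$ is thus $0.2\,y_2$, which always has the correct sign.

### 5.2 Attaining the Upper Bounds

The next lemma uses the same certificate to reveal many signs at once.

**Lemma 5.** *Let $H=q=1$. Let $A\succeq\mu I$ be a symmetric $4\times4$ matrix whose $j$th column is $(\ell_j;a_j)\in\mathbb R\times\mathbb R^3$. Assume the following.*

1. *$|a_3|\le1$, and $a_3$ is orthogonal to $a_1$ and $a_2$.*
2. *$N=N_1+N_2$ with $N_1\ge1$, $0\le\ell_3\le\sqrt{N_1}$ and $N_2\ge\max\{|a_4|^2,\ell_4^2\}$.*
3. *For some orthonormal, possibly random, vectors $o_1,o_2\in\mathbb R^m$, the labels $o_{1t}\ell_1+o_{2t}\ell_2$ and features $o_{1t}a_1+o_{2t}a_2$ form an admissible training process.*

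*Then this process has an admissible continuation for which (7) has a unique minimizer and $G=\ell_3/\sqrt N$.*

*Proof.* Use the feature space $a_3^\perp\oplus\mathbb R^{N_1}$. At the first $N_1$ test times, let the labels be fresh fair signs $\eta=(\eta_i)$, each revealed one step later. Let the features be $|a_3|$ times the standard basis vectors of $\mathbb R^{N_1}$.

Let $\iota$ be the isometry from $\mathbb R^3$ into the feature space that fixes $a_3^\perp$ and sends $a_3/|a_3|$ to $\eta/\sqrt{N_1}$. At each remaining time, use the feature $\iota(a_4)/\sqrt{N_2}$ and the label $\ell_4/\sqrt{N_2}$. All the signs are known by then, so the process is admissible.

Let $o_3$ equal $\eta/\sqrt{N_1}$ on the first test segment and $o_4$ equal $\mathbf 1/\sqrt{N_2}$ on the second. Pad all four vectors with zeros, and put $O=[o_1\ o_2\ o_3\ o_4]$ and $J=1\oplus\iota$. Let $Q$ equal $I-\eta\eta^\top/N_1$ in the rows of $\mathbb R^{N_1}$ and the columns of the first test segment, and zero elsewhere.

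The matrix $JAO^\top+|a_3|Q$ agrees with $Z$ on all observed entries. Define

$$W=JO^\top+Q,\qquad X=J(A-\mu I)O^\top+(|a_3|-\mu)Q.$$

The first row of $W$ is $o_1^\top$, which vanishes at test times. Hence $W=\mu^{-1}\mathsf P_\Omega(Z-X)$. We have $J^\top Q=0$, $QO=0$ and $|a_3|\ge A_{33}\ge\mu$. So $\|W\|=1$ and

$$\langle W,X\rangle=\operatorname{tr}(A-\mu I)+(N_1-1)(|a_3|-\mu)=\|X\|_*.$$

By (8), $X$ is a minimizer.

By strict convexity of the loss in the observed entries, any other minimizer $X'$ differs from $X$ only by a test-supported vector $d^\top$ in the first row. It satisfies (8) with the same $W$. Then $W^\top$ maps each left singular vector of $X'$ with positive singular value to the corresponding right one, so $W^\top X'$ is symmetric. Thus $W^\top(X'-X)=o_1d^\top$ is symmetric. Since $d\perp o_1$, this forces $d=0$.

The forecast is $\ell_3\eta/\sqrt{N_1}$ on the first test segment and is exact on the second. Therefore $\sigma=\sqrt{N_1/N}$ and $\sqrt{\mathrm{MSE}}=(\sqrt{N_1}-\ell_3)/\sqrt N$. ∎

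**Theorem 5.1 (Worst-Case Gain).** *Fix $H$ and $0<\mu\le\sqrt H/2$, and let $m$ and $N$ be multiples of $H$. Nuclear-norm solutions satisfy the following.*

*(a) As $m,N\to\infty$, the supremum of $G$ over admissible processes is*

$$(1+o(1))\,\min\Big\{1,\Big(\frac{(\sqrt H-\mu)\sqrt m}N\Big)^{1/2}\Big\}.$$

*(b) Let $0<s\le1/12$, and let $m/H$ and $N/H$ exceed an absolute constant. The supremum over admissible processes with $q=1$ that satisfy (12) is, within absolute constant factors,*

$$\min\Big\{1,\ \frac{(Hm)^{1/4}}{\sqrt N},\ \frac1s\sqrt{\frac HN}\Big\}.$$

*Proof.* The upper bounds follow from $G\le1$ and Theorems 3.2 and 3.3.

For the lower bounds it suffices to treat $H=1$. Indeed, take an example from Lemma 5 with parameters $m/H$, $N/H$ and $\mu/\sqrt H$. Repeat each column $H$ times, and reveal its label at the start of the next block. The result is admissible for horizon $H$ and inherits (12). The matrices $X\otimes\mathbf 1^\top$ and $W\otimes\mathbf 1^\top/\sqrt H$ satisfy (8) with penalty $\mu$. The uniqueness argument and the gain are unchanged.

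(a) Fix $0<\theta<1-\mu$ and $0<\beta<1$. Choose $c\in(\theta+\mu,1)$, and put $d=\sqrt{(1-c^2)/2}$ and $b=\beta\sqrt m$. For $0\le\alpha\le\sqrt{\theta(b-\mu)}$ and $p=c\alpha/d$, let

$$A=\begin{bmatrix}b&p&\alpha&0\\p&\kappa&-d&\kappa+c\\\alpha&-d&c&d\\0&\kappa+c&d&2\kappa\end{bmatrix}.$$

The vector $a_3=(-d,c,d)$ has norm one and is orthogonal to $a_1$ and $a_2$.

Consider the Schur complement of the first diagonal entry of $A-\mu I$, indexed by $2,3,4$. Its $(3,3)$ entry is at least $c-\mu-\theta>0$, and the other entries of that row are bounded. Its block on $\{2,4\}$ is $\kappa\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]+O(1)$. These bounds are uniform in $\kappa$, $m$ and $\alpha$. Hence $A\succ\mu I$ for a large constant $\kappa$.

Take $N_2=\lceil|a_4|^2\rceil$, which is constant, and $\alpha=\min\{\sqrt{N_1},\sqrt{\theta(b-\mu)}\}$. Let $o_1=\mathbf 1/\sqrt m$, and let $o_2\perp o_1$ be a unit vector with entries at most $\sqrt{2/m}$ in absolute value. The training labels are $\beta+O(m^{-1/4})$ and the training features have norm $O(m^{-1/4})$. Lemma 5 therefore applies for large $m$ and $N$, and gives

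$$G=\alpha/\sqrt N=(1-o(1))\min\big\{1,(\theta\beta\sqrt m/N)^{1/2}\big\}.$$

Let $\theta\uparrow1-\mu$ and $\beta\uparrow1$.

(b) Put $b=\sqrt m/4$ and $p=c_0\min\{m^{1/4},1/s,\sqrt N\}$, where $c_0\le1/12$ is a small absolute constant. Let

$$A=\begin{bmatrix}b&p&p/4&7p/8\\p&1&1/4&7/8\\p/4&1/4&3/4&-1/2\\7p/8&7/8&-1/2&10\end{bmatrix}.$$

Here $a_1=pa_2$, $a_2\perp a_3$ and $|a_3|<1$. Subtracting $I/2$ from the lower right $3\times3$ block leaves leading minors $1/2$, $1/16$ and $15/256$. Since $p^2\le4c_0^2b$, the Schur complement criterion gives $A\succeq I/2\succeq\mu I$ when $c_0$ is small enough.

Let $h_1$ be the normalized indicator of the first $\lceil m/2\rceil$ times. Let $h_2$ be a normalized vector of fresh fair signs on the other training times. Set

$$o_1=\frac{ph_1+h_2}{\sqrt{1+p^2}},\qquad o_2=\frac{h_1-ph_2}{\sqrt{1+p^2}}.$$

The training features are the deterministic vectors $\sqrt{1+p^2}\,h_{1t}a_2$. The vector of training labels is

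$$\frac{p(b+1)h_1+(b-p^2)h_2}{\sqrt{1+p^2}}.$$

Both are admissible for large $m$. The total conditional variance is

$$\frac{(b-p^2)^2}{1+p^2}\ge\frac m{64(1+p^2)}\ge ms^2,$$

because $s^2(1+p^2)\le1/72$. Lemma 5 with $N_1=\lfloor N/2\rfloor$ gives $G=p/(4\sqrt N)$, as required. ∎

Construction (a) has two further consequences. If $N/((\sqrt H-\mu)\sqrt m)$ stays below a constant less than one, it gives an exact forecast although all but $O(1)$ test labels are fair signs. For longer test periods the forecasts shrink, but every fair sign is still predicted correctly. The squared-error bounds of Sec. 3 therefore do not extend to thresholded accuracy.

## 6 Conclusions

Transductive matrix completion can recover future labels from the Gram matrix of its inputs. Under a rank constraint it can recover almost all of them, even when the sensors are independent. For test periods proportional to $T$, the penalty needed to rule this out has exponent $-1/2$. Without the rank constraint, the worst-case gain is governed by $\sqrt{HT_{\rm tr}}/T_{\rm te}$, and noise in the training labels removes the dependence on $T_{\rm tr}$ for a single target.

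The real-data experiment in [1] uses $10^4$ training columns, 100 test columns and $\mu=0.01$. At these values Theorems 3.1 and 3.2 give no protection. We have run no experiments, and our results do not show that the accuracies reported there are inflated. Our lower bounds concern one target without boosting. Theorem 4.1 concerns near-global minimizers, and we have not determined which Nash point block coordinate descent reaches. The examples of Sec. 5 use general bounded features, so the sharp constant for kernel (1) alone remains open.

The leak can be removed without changing the model. One can fit $U$ using only columns whose labels have already been observed, and then apply the second formula in (5) to each new input separately. The resulting forecast is causal.
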